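# Risk Sharing beyond Elliptical Models: A Sharp Threshold for Log-concave Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Mao, Wang and Wei (2022) showed that, among jointly elliptical allocations, a proportional allocation is optimal for monetary tail risk measures with tail parameters at most 1/2. We study how much of this result survives when allocations are only required to be jointly log-concave, without any symmetry. Suppose that the density of the total loss, at its $(1-\varepsilon)$-quantile, has fallen from its peak to at most a fraction $c$ of the peak value. If $c<3/e^2$ and $\varepsilon$ is below a level depending only on $c$, then every log-concave allocation among any number of agents is weakly improved by a comonotonic one, simultaneously for all monotone $\varepsilon$-tail risk measures. An example shows that the constant $3/e^2$ is best possible. For a Gaussian total loss, the improvement holds for $\varepsilon\leqslant5.5\%$ and fails for $\varepsilon\geqslant21.3\%$, whereas optimality of proportional allocations can fail for every $\varepsilon$.

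**Key-words:** Risk sharing, tail risk measures, Value-at-Risk, log-concavity, comonotonic improvement

## 1 Introduction

For agents who use tail risk measures, the outcome of risk sharing depends heavily on which allocations are allowed. With no restriction, agents using the Value-at-Risk (VaR) at levels $\alpha_1,\dots,\alpha_n$ with sum below 1 reduce their total capital for a loss $X$ to $\mathrm{VaR}_{\sum_i\alpha_i}(X)$ (Embrechts et al. (2018)). With comonotonic allocations, they only reach $\mathrm{VaR}_{\bigvee_i\alpha_i}(X)$.

Theorem 5 of Liu et al. (2022) shows that a distributional restriction can have the same effect as comonotonicity. If allocations must be jointly elliptical, then a proportional, and hence comonotonic, allocation is optimal for monetary tail risk measures with tail parameters at most $1/2$. The risk measures need not be convex.

Joint ellipticity forces every position to be symmetric and to have the same shape as $X$. We replace it by joint log-concavity. This nonparametric class contains Gaussian vectors and vectors of independent exponential losses, and it is closed under affine maps and conditioning on convex sets. Three questions arise.

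1. Is there a condition on the total loss alone under which no log-concave allocation beats the comonotonic ones? How weak can it be?
2. For a Gaussian total loss, can the range $\varepsilon\leqslant1/2$ of tail parameters be kept? If not, are the regulatory levels covered?
3. Do proportional allocations remain optimal?

The first two questions reduce to the inequality

$$\mathrm{VaR}_\beta(X)\leqslant\sum_{i=1}^n\mathrm{VaR}_\beta(X_i)\quad\text{for all }n\text{ and all log-concave }(X_1,\dots,X_n)\text{ with sum }X.\tag{S$_\beta$}$$

The closest earlier results come from the theory of floating bodies; see Nagy et al. (2019) for a survey. For *centrally symmetric* log-concave vectors, the inequality holds for $\beta\leqslant1/2$ (Meyer and Reisner (1991), Lagoa et al. (2005), Bobkov (2010)). Without symmetry it can fail, already for the uniform law on a triangle. It is restored if the level on the right is lowered to $\beta/e$; a geometric form of this bound is Theorem 1.1 of Huang et al. (2019). Bock et al. (1987) obtained explicit thresholds for weighted sums of independent gamma variables. The classical comonotonic improvement (Landsberger and Meilijson (1994); see Blier-Wong and Lauzier (2026) for constrained allocations) holds in convex order, so it does not apply to VaR.

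Our results need no symmetry, keep the level $\beta$ unchanged, and are uniform in $n$. Theorem 1 answers the first question. Property (S$_\beta$) holds once the density of $X$ has fallen to a fraction $c<3/e^2\approx0.406$ of its peak, provided that $\beta$ is below a level depending only on $c$. For the density proportional to $xe^{-x}$ on $[0,3]$, this fraction tends to exactly $3/e^2$, and (S$_\beta$) fails at every level.

Theorem 2 gives two sufficient conditions with explicit constants. Theorem 3 treats a Gaussian total loss. It places the critical quantile between $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$ standard deviations, and it answers the third question in the negative.

Section 2 contains the definitions, and Section 3 links (S$_\beta$) to general tail risk measures. Sections 4–6 present the three theorems, and Section 7 concludes. Appendix A lists the facts on log-concavity that we use. Appendix B proves the lemmas, the proposition and the corollary.

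## 2 Preliminaries

### 2.1 Notation and tail risk measures

Risk measures are defined on $L^1$, and positive values are losses. For $\beta\in(0,1)$, let
$$\mathrm{VaR}_\beta(Y)=\inf\{y:\mathbb P(Y\leqslant y)>1-\beta\}.$$
Following Liu and Wang (2021), $\rho$ is an *$\varepsilon$-tail risk measure* if $\rho(Y)$ depends only on $(\mathrm{VaR}_\beta(Y))_{\beta\leqslant\varepsilon}$. It is *monetary* if it is monotone and translation-invariant. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. A log-concave random variable has a continuous quantile function, so its left and right quantiles agree.

Throughout, the total loss $X$ has a log-concave density $f$, and $x_\beta=\mathrm{VaR}_\beta(X)$. Its *relative height* at level $\beta$ is
$$r_X(\beta)=\frac{f(x_\beta)}{\sup_{x\leqslant x_\beta}f(x)},$$
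which is non-decreasing in $\beta$. For the counterexamples, we assume that the probability space carries a uniform random variable independent of $X$.

### 2.2 Constrained inf-convolutions

An *allocation* of $X$ is a vector $(X_1,\dots,X_n)\in(L^1)^n$ with sum $X$. As in Liu et al. (2022), $\boxplus_{i=1}^n\rho_i(X)$ and $\oplus_{i=1}^n\rho_i(X)$ are the infima of $\sum_i\rho_i(X_i)$ over comonotonic allocations and over jointly elliptical allocations with a fixed generator, respectively. We write $\odot_{i=1}^n\rho_i(X)$ for the infimum over log-concave allocations.

### 2.3 Reduction to the plane

Call an integrable log-concave function $g$ on $\mathbb R^2$ *centered* if it is positive near the origin and $g(0,\cdot)$ is a probability density with mean zero. Put
$$\bar g(s)=\int g(s,y)\,\mathrm dy,\qquad A(g)=\iint_{s>0,\,y<0}g,\qquad B(g)=\iint_{s<0,\,y>0}g.$$
Thus $A(g)$ is the mass lost, and $B(g)$ the mass gained, when the half-plane $\{s>0\}$ is replaced by $\{y>0\}$.

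**Lemma 1.** *Let $\beta\leqslant1/2$ and $h>0$. If $A(g)\leqslant B(g)$ for every centered $g$ with $\bar g(s)=f(x_\beta+hs)/f(x_\beta)$ a.e., then (S$_\beta$) holds.*

## 3 Comonotonic improvement in the tail

Although (S$_\beta$) involves only VaR, it controls all monotone tail risk measures.

**Proposition 1.** *For $\varepsilon\in(0,1)$, the following are equivalent.*

(i) *(S$_\beta$) holds for all $\beta\in(0,\varepsilon]$.*

(ii) *For each log-concave allocation $(X_1,\dots,X_n)$ of $X$, there is a comonotonic allocation $(Y_1,\dots,Y_n)$ with $\mathrm{VaR}_\beta(Y_i)\leqslant\mathrm{VaR}_\beta(X_i)$ for all $i$ and all $\beta\leqslant\varepsilon$.*

(iii) *$\boxplus_{i=1}^n\rho_i(X)\leqslant\odot_{i=1}^n\rho_i(X)$ for all $n$ and all monotone $\varepsilon$-tail risk measures $\rho_1,\dots,\rho_n$.*

*In this case, $\odot_{i=1}^n\mathrm{VaR}_{\alpha_i}(X)=\mathrm{VaR}_{\bigvee_i\alpha_i}(X)$ for all $\alpha_1,\dots,\alpha_n\in(0,\varepsilon]$.*

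When these statements hold, we say that $X$ has the *$\varepsilon$-improvement property*. The allocation in (ii) is weakly preferred by every agent with a monotone $\varepsilon$-tail risk measure. It need not be log-concave itself.

## 4 The sharp threshold

**Theorem 1.**

(i) *For each $c\in(0,3/e^2)$ there is $\beta_c>0$, depending only on $c$, such that (S$_\beta$) holds whenever $\beta\leqslant\beta_c$ and $r_X(\beta)\leqslant c$.*

(ii) *If $f(x)$ is proportional to $xe^{-x}$ on $[0,3]$, then $r_X(\beta)\to3/e^2$ as $\beta\downarrow0$, and (S$_\beta$) fails with two agents for every $\beta\in(0,1)$. Hence (i) is false for every $c>3/e^2$.*

*Proof.* Let $Y$ have mean zero and a compactly supported log-concave density $p$. Its Stein kernel $\tau$ and an associated function $G_Y$ are
$$\tau(y)=\frac1{p(y)}\int_y^\infty xp(x)\,\mathrm dx,\qquad G_Y(y)=y^2+2\tau(y).$$
By Fubini's theorem, for Lipschitz $\Theta$,
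$$\mathbb E[Y\Theta(Y)]=\mathbb E[\tau(Y)\Theta'(Y)].\tag{1}$$
In particular, $\mathbb E[G_Y(Y)]=3\mathbb E[Y^2]$. The factor 3 in the threshold comes from the next inequality, which is an equality for the uniform law.

**Lemma 2.** *If in addition $\mathbb E[Y^2]=1$, then $\mathbb E[Y^2\log G_Y(Y)]\geqslant\log3$.*

(i) Fix $R\in(e^2/3,1/c)$. In Steps 1–3 we find $\eta>0$, depending only on $R$, such that for every centered $g$,
$$\bar g(-1)>R\quad\text{and}\quad\int_0^\infty\bar g<\eta\quad\Longrightarrow\quad A(g)\leqslant B(g).\tag{2}$$
We may assume that $g$ vanishes for large $|y|$: restrict it to $|y|\leqslant N$, recenter, renormalize and let $N\to\infty$. After rescaling $y$, the density $p=g(0,\cdot)$ has variance one. Let $Y$ have density $p$, and write $G=G_Y$.

*Step 1: a weighted transport.* Let $q=g(-1,\cdot)$. Let $T$ be the increasing map that transports the probability density $y^2p(y)$ to $q/\bar g(-1)$. It maps the support $[y_-,y_+]$ of $p$ continuously onto that of $q$, and it is $C^1$ in the interior. For interior $y\neq0$,
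$$q(T(y))\,T'(y)=\bar g(-1)\,y^2p(y)\geqslant Ry^2p(y).$$
For $u<1$, put $T_u(y)=(1-u)y+uT(y)$. Log-concavity along the line through $(0,y)$ and $(-1,T(y))$ gives
$$g(-u,T_u(y))\geqslant p(y)\left(\frac{Ry^2}{T'(y)}\right)^u\quad\text{for }0<u<1,\tag{3}$$
and the reverse inequality for $u<0$.

Define $k(u,\theta)=(1-u+u\theta)\theta^{-u}$ for $\theta>0$. Since $u\mapsto\theta^u$ is convex,
$$k(u,\theta)\geqslant1\ \text{ for }0\leqslant u\leqslant1,\qquad k(u,\theta)\leqslant1\ \text{ for }u\leqslant0,\qquad k(u,1)=1.\tag{4}$$
For $0<u<1$ the map $T_u$ is increasing. Changing variables and using (3),
$$B(g)\geqslant\int_0^1\mathbb E\big[k(u,T'(Y))(RY^2)^u;\ Y>0,\ T_u(Y)>0\big]\,\mathrm du.\tag{5}$$

Put $t=-1/T(0)$ if $T(0)<0$, and $t=\infty$ otherwise. If $y\geqslant1/6$ and $0<u<(1+6/t)^{-1}$, then $T_u(y)>0$ and $(Ry^2)^u\geqslant1/36$. By (F2) in Appendix A, $\mathbb P(Y\geqslant1/6)\geqslant1/e-1/6>1/6$. Hence
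$$B(g)\geqslant\frac1{216(1+6/t)}.$$
On the other hand, $A(g)<\eta$. By choosing $\eta$ small, it therefore suffices to prove $A(g)\leqslant B(g)$ for $t\leqslant t_0$, where $t_0>0$ depends only on $R$.

*Step 2: one integral for gain and loss.* Now $T(0)=-1/t<0$. Fix $u<0$. Convexity of $\{g>0\}$ implies that $g(-u,\cdot)$ vanishes to the left of $T_u(y_-)$. Also $T_u(0)>0$. Substitute the absolutely continuous function $T_u$ on $[y_-,0]$, bound its derivative by its positive part, and use the reverse of (3). This gives
$$A(g)\leqslant\int_{-\infty}^0\mathbb E\big[k(u,T'(Y))_+(RY^2)^u;\ Y<0,\ T_u(Y)<0\big]\,\mathrm du.\tag{6}$$

Let
$$\theta=T'\wedge1,\qquad\Theta(y)=\int_0^y(1-\theta),\qquad\zeta(y)=\frac{ty}{1+t\Theta(y)},$$
and note that $|\Theta(y)|\leqslant|y|$. By (4), both (5) and (6) remain true with $k(u,\theta)$ in place of $k(u,T')$. They also remain true if the factor $\theta^{-u}$ is then replaced by $\hat\theta^{-u}$, where $\hat\theta=\theta\vee t$. Since $T'\geqslant\theta$,
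$$T_u(y)\geqslant y-u\big(1/t+\Theta(y)\big)\quad\text{whenever }uy>0.\tag{7}$$

For small $t$ and $|y|\leqslant t^{-1/4}$, we have $1+t\Theta(y)\geqslant1/2$ and $|\zeta(y)|\leqslant2t|y|<1$. For such $y$, (7) shows that the range of $u$ in (5) contains $(0,\zeta(y))$, while the range in (6) is contained in $(\zeta(y),0)$.

For $y<-t^{-1/4}$, the integral over $u$ in (6) is at most $1/\log(Ry^2)\leqslant1$. By (F2), these $y$ have probability $O(t^3)$. Here and below, implied constants depend only on $R$.

Writing $H(y)=\log(Ry^2/\hat\theta(y))$, we conclude that
$$B(g)-A(g)\geqslant\mathbb E\left[\int_0^{\zeta(Y)}\big(1-u+u\theta(Y)\big)e^{uH(Y)}\,\mathrm du;\ |Y|\leqslant t^{-1/4}\right]-O(t^3),\tag{8}$$
where the inner integral is signed.

*Step 3: expansion.* We have $|H(y)|\leqslant\log R+2\big|\log|y|\big|+\log(1/t)$. Thus $\zeta H\to0$ uniformly on $|y|\leqslant t^{-1/4}$ as $t\downarrow0$. On this set, the inner integral in (8) equals
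$$\zeta+\tfrac12\zeta^2(\theta-1+H)+O\big(|\zeta|^3(1+H^2)\big),$$
and $\zeta=ty-t^2y\Theta(y)+O(t^3|y|^3)$.

We take expectations and use (F2) to remove the restriction on $|Y|$. Since $\mathbb E[Y]=0$, identity (1) yields
$$B(g)-A(g)\geqslant\frac{t^2}2\,\mathbb E\left[G(Y)(\theta(Y)-1)+Y^2\log\frac{RY^2}{\hat\theta(Y)}\right]-O\big(t^3\log^2(1/t)\big).$$
Now $\mathbb E[G(Y)]=3$ and $\theta\geqslant\hat\theta-t$. Minimizing over $\hat\theta>0$ gives, pointwise,
$$G\hat\theta+y^2\log(y^2/\hat\theta)\geqslant y^2(1+\log G).$$
By Lemma 2,
$$B(g)-A(g)\geqslant\frac{t^2}2\big(\log R-2+\log3\big)-O\big(t^3\log^2(1/t)\big).$$
This is positive for small $t$, because $R>e^2/3$. So (2) holds.

*Step 4: choice of the scale.* Write $x=x_\beta$, $M=\sup f$ and $K=R\vee e^{1/\eta}$. Since $r_X(\beta)\leqslant c<1$, the peak of $f$ lies to the left of $x$, and $f(x)\leqslant cM$. We find $h$ such that $\bar g(s)=f(x+hs)/f(x)$ satisfies the hypotheses of (2).

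If $M>Kf(x)$, take $x-h$ in the interior of the support with $f(x-h)>Kf(x)$. Log-concavity gives $\bar g(s)\leqslant\bar g(-1)^{-s}$ for $s>0$. Hence $\int_0^\infty\bar g<1/\log K\leqslant\eta$.

If $M\leqslant Kf(x)$, let $I_u=\{f>Me^{-u}\}$ and $u_0=-\log(cR)>0$. The length $|I_u|$ is non-negative, non-decreasing and concave in $u>0$. Therefore
$$1=M\int_0^\infty|I_u|e^{-u}\,\mathrm du\leqslant M|I_{u_0}|(1+1/u_0).$$
Let $x-h$ be the midpoint of $I_{u_0}$. Then $\bar g(-1)>R$ and $h\geqslant|I_{u_0}|/2$, so
$$\int_0^\infty\bar g=\frac\beta{hf(x)}\leqslant2K(1+1/u_0)\beta.$$
Choose $\beta_c\leqslant1/2$ so that the right side is below $\eta$ for $\beta\leqslant\beta_c$. Lemma 1 now gives (i).

(ii) The limit of $r_X(\beta)$ is $3e^{-3}/e^{-1}=3/e^2$. Let $U$ be uniform on $[-1,1]$ and independent of $X$. The pair $(X,XU)$ has the log-concave density $f(s)/(2s)$ on $\{|y|<s<3\}$. Hence
$$X_1=\tfrac12X(1+tU),\qquad X_2=\tfrac12X(1-tU)$$
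is a log-concave allocation with identically distributed components. At $x=x_\beta$, Taylor's formula gives
$$\mathbb P\big(X(1+tU)>x\big)=\beta-\frac{t^2}6\big(x^2f(x)\big)'+o(t^2).$$
The derivative of $x^3e^{-x}$ is positive on $(0,3)$. So $\mathrm{VaR}_\beta(X_1)=\mathrm{VaR}_\beta(X_2)<x/2$ for small $t>0$. $\square$

**Corollary 1.** *If $c<3/e^2$, $\varepsilon\leqslant\beta_c$ and $r_X(\varepsilon)\leqslant c$, then $X$ has the $\varepsilon$-improvement property. In particular, $X$ has this property for some $\varepsilon>0$ whenever*
$$\lim_{x\uparrow\operatorname{ess\,sup}X}f(x)<\frac3{e^2}\sup f,$$
*which covers every log-concave $X$ that is unbounded above. The conclusion can fail under equality.*

**Example 1.** Symmetry of the total loss cannot replace the height condition. Let $f(x)$ be proportional to $x(4-x)$ on $[1,3]$, a symmetric and hence elliptical law. Then $f(x)/x$ is log-concave and $(x^2f(x))'>0$ on $(1,3)$. The proof of Theorem 1(ii) shows that (S$_\beta$) fails at every level.

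*Remark 1.* Some restriction on the level is needed in Theorem 1(i). Let $X$ be exponential, so that $r_X(\beta)=\beta$, and take $\beta\in(1/e,3/e^2)$. Let $E_1,\dots,E_n$ be further independent standard exponentials with average $\bar E$. Then $\mathbb P(E_i>\bar E)=(1-1/n)^{n-1}<\beta$ for large $n$. The log-concave allocation $X_i=X/n+t(E_i-\bar E)$ has total $\mathrm{VaR}_\beta$ tending to $-\infty$ as $t\to\infty$.

*Remark 2.* The maps $T_u$ are the displacement interpolation of McCann (1997). Starting the transport from $y^2p$ instead of $p$ is suggested by the variational theory of moment measures (Cordero-Erausquin and Klartag (2015), Santambrogio (2016)). The expansion in (ii) is an instance of the second-derivative formula of Gourieroux et al. (2000). The threshold $x=3$ for a sum of two independent exponentials goes back to Bock et al. (1987). Theorem 1 shows that this example, after truncation, is extremal among all log-concave models.

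## 5 Explicit sufficient conditions

We have not computed $\beta_c$. A different argument gives conditions with explicit constants and no separate restriction on the level.

**Theorem 2.** *Each of the following conditions implies (S$_\beta$).*

(a) *$r_X(\beta)\leqslant1/75$.*

(b) *$f=e^{-W}$ on $\mathbb R$, where $W'$ is $\kappa$-Lipschitz, and $W'(x_\beta)\geqslant2\sqrt{2\kappa/\pi}$.*

*Proof.* For centered $g$ and $z>0$, let $A_z$, $B_z$ and $C_z$ be the integrals of $e^{zs}g(s,y)$ over $\{s>0,y<0\}$, $\{s<0,y>0\}$ and $\{s<0\}$, respectively.

**Lemma 3.** *We have $1/B_z-1/A_z\leqslant4/C_z$, where $1/\infty=0$.*

We also use
$$\frac1{\log(1+u)}>\frac1u+\frac3{6+u},\qquad u>-1,\ u\neq0.\tag{9}$$
This holds because $u(6+u)/(6+4u)-\log(1+u)$ vanishes at $0$ and has derivative $4u^3/((1+u)(6+4u)^2)$.

We apply Lemma 1, writing $A=A(g)$ and $B=B(g)$. In both cases below, $\int_0^\infty\bar g<1\leqslant\int_{-1}^0\bar g$, so $\beta<1/2$.

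(a) Choose $h$ with $\bar g(-1)\geqslant R:=74.9$, and take $z=1$. Log-concavity gives $e^s\bar g(s)\leqslant1$ for $s>0$, as well as
$$C_1\geqslant\int_0^1(R/e)^u\,\mathrm du>8.$$
The first bound implies $A\leqslant1-e^{-A_1}$, since $e^{-s}$ is decreasing. Also $A<1$ and $B_1\leqslant B$. If $B<A$, then (9) gives
$$\frac1{B_1}-\frac1{A_1}>\frac1A+\frac1{\log(1-A)}>\frac12,$$
which contradicts Lemma 3.

(b) Take $h=\kappa^{-1/2}$ and $z=hW'(x_\beta)\geqslant2\sqrt{2/\pi}$. Then
$$e^{-s^2/2}\leqslant e^{zs}\bar g(s)\leqslant1,\tag{10}$$
so $C_z\geqslant\sqrt{\pi/2}\geqslant2/z$.

Let $\gamma(s)$ and $\ell(s)$ be the integrals of $e^{zs}g(s,\cdot)$ over $y>0$ and $y<0$. Both are log-concave by (F1). Put $\lambda=\gamma(0)=1-\ell(0)$, so that $\lambda\geqslant1/e$ by (F2). By (10), the right derivatives of $\gamma$ and $\ell$ at $0$ sum to zero. Let $d$ be the right derivative of $\log\ell$ at $0$.

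*Case 1: $d\leqslant0$.* Then $\ell\leqslant1-\lambda$ on $(0,\infty)$ and $\gamma\leqslant\lambda$ on $(-\infty,0)$. Moving their mass as close to $0$ as these bounds permit gives
$$zB\geqslant\lambda\big(e^{zB_z/\lambda}-1\big),\qquad zA\leqslant(1-\lambda)\big(1-e^{-zA_z/(1-\lambda)}\big).$$
Suppose that $zB<m<zA$ for some $m$. Then $0<m<1-\lambda$, and (9) yields
$$\begin{aligned}\frac1{zB_z}-\frac1{zA_z}&\geqslant\frac1{\lambda\log(1+m/\lambda)}+\frac1{(1-\lambda)\log(1-m/(1-\lambda))}\\&>\frac3{6\lambda+m}+\frac3{6(1-\lambda)-m}\geqslant2.\end{aligned}$$
The last step uses that the two denominators sum to 6. This contradicts Lemma 3.

*Case 2: $d>0$.* Put $\ell_0=1-1/e$ and $z_0=1.59<z$. We have $\ell(s)\leqslant\ell_0e^{ds}$ for all $s$. With (10), this gives
$$B\geqslant b(d):=\int_0^1\big(e^{-u^2/2}-\ell_0e^{-du}\big)e^{z_0u}\,\mathrm du.$$
It also gives $A\leqslant1/z_0$, and $A\leqslant\ell_0/(z_0-d)$ if $d<z_0$. Since
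$$\int_0^1e^{z_0u-u^2/2}\,\mathrm du=\sqrt{2\pi}\,e^{z_0^2/2}\big(\Phi(1.59)-\Phi(0.59)\big)>1.96,$$
we obtain
$$b(0)>0.40>\frac{\ell_0}{z_0},\qquad b(1/2)>0.80>\frac1{z_0}>\frac{\ell_0}{z_0-1/2}.$$
The function $b$ is concave and $d\mapsto\ell_0/(z_0-d)$ is convex, so $B\geqslant A$ for $d\leqslant1/2$. As $b$ is increasing, $B>1/z_0\geqslant A$ for $d\geqslant1/2$. $\square$

## 6 Risk sharing for a Gaussian total loss

For Gaussian $X$, the allocations in Theorem 5 of Liu et al. (2022) are jointly Gaussian and hence log-concave. The next result describes the effect of admitting all log-concave allocations.

**Theorem 3.** *Let $X$ be standard normal, and put*
$$\varepsilon_-=\Phi\big(-2\sqrt{2/\pi}\big)\approx0.0553,\qquad\varepsilon_+=\Phi\big(-\sqrt{2/\pi}\big)\approx0.2125.$$

(i) *$X$ has the $\varepsilon$-improvement property for every $\varepsilon\leqslant\varepsilon_-$.*

(ii) *For every $\beta\in(\varepsilon_+,1)$, property (S$_\beta$) fails with two agents.*

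(iii) *For every $\varepsilon\in(0,1/2]$, there are monetary, positively homogeneous $\varepsilon$-tail risk measures $\rho_1,\rho_2$ with $\rho_1\odot\rho_2(X)<\rho_1\oplus\rho_2(X)$.*

*Proof.* (i) Apply Theorem 2(b) with $\kappa=1$ and $W'(x)=x$, and then Proposition 1.

(ii) Let $z=x_\beta<\sqrt{2/\pi}$. Define
$$Z(u)=\int e^{-(|y|-u)_+^2/2}\,\mathrm dy=\begin{cases}2\sqrt{2\pi}\,\Phi(u),&u\leqslant0,\\2u+\sqrt{2\pi},&u\geqslant0,\end{cases}$$
and let $(X,D)$ have density
$$g(s,y)=\frac{\varphi(s)}{Z(s-z)}\exp\left(-\tfrac12(|y|-s+z)_+^2\right).$$
Its first marginal is $\varphi$.

The function $\log Z$ is $C^1$. Its second derivative is at least $-2/\pi$ on $(0,\infty)$. On $(-\infty,0)$ it is at least $-1$, because $e^{u^2/2}\Phi(u)=\int_0^\infty e^{uv}\varphi(v)\,\mathrm dv$ is log-convex. Hence $\varphi(s)/Z(s-z)$ is log-concave, and so is $g$.

Let $v(s)=\int y^2g(s,y)\,\mathrm dy$. Differentiating at $s=z$,
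$$\frac{v'(z)}{v(z)}=-z-\frac2{\sqrt{2\pi}}+\frac4{\sqrt{2\pi}}=\sqrt{2/\pi}-z>0.$$
The function $g$ is even in $y$. Its derivative $\partial_sg$ is continuous and has Gaussian decay in $y$, uniformly in $s$. Therefore
$$\mathbb P(X\pm tD>z)=\beta-\tfrac12t^2v'(z)+o(t^2)<\beta$$
for small $t>0$. The allocation $((X+tD)/2,(X-tD)/2)$ violates (S$_\beta$).

(iii) For large $N$, let $\beta_j=\Phi(-jN)\leqslant\varepsilon$ for $j=1,2,3$, and set
$$\rho_1=\mathrm{VaR}_{\beta_2},\qquad\rho_2=\tfrac12\big(\mathrm{VaR}_{\beta_1}+\mathrm{VaR}_{\beta_3}\big).$$
On Gaussian variables, both equal the mean plus $2N$ standard deviations. Thus $\rho_1\oplus\rho_2(X)=2N$.

Let $E$ be standard exponential and independent of $X$, and put $V=X^2/2+E$. The pair $(X,V)$ has density proportional to $e^{-y}$ on the convex set $\{y>s^2/2\}$. So $X_1=V/(3N)$ and $X_2=X-X_1$ form a log-concave allocation.

Since $V$ is gamma distributed with shape $3/2$ and $\log\beta_2\sim-2N^2$, we have $\rho_1(X_1)=(2/3+o(1))N$. Next, $X_2\leqslant\psi(X)$, where $\psi(s)=s-s^2/(6N)$ is increasing on $(-\infty,3N]$. Hence $\rho_2(X_2)\leqslant(\psi(N)+\psi(3N))/2=7N/6$. The total is at most $(11/6+o(1))N$, which is below $2N$ for large $N$. $\square$

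Thus the two conclusions of the elliptical theorem separate. For a Gaussian total loss, comonotonic allocations remain at least as good as all log-concave ones at the confidence levels 95%, 97.5%, 99% and 99.5%. Proportional allocations can be strictly suboptimal however far in the tail the risk is measured.

## 7 Concluding remarks

Under joint log-concavity, a condition on the density of the total loss can take over the role that symmetry plays in the elliptical model. At small levels, the best possible threshold for the relative height is $3/e^2$.

Two constants remain undetermined. The supremum of the relative heights that guarantee (S$_\beta$) at every level lies in $[1/75,1/e]$, by Theorem 2 and Remark 1; we conjecture that it equals $1/e$. The critical tail parameter for a Gaussian total loss lies in $[\varepsilon_-,\varepsilon_+]$. Our results also leave open the case of Student total losses, which are elliptical but not log-concave.

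## A Some background on log-concavity

**(F1)** Affine images of log-concave vectors are log-concave, and so are marginals of log-concave functions (Prékopa (1973), Borell (1975)). An integrable log-concave function with positive integral is bounded by $Ce^{-a|x|}$ for some $a,C>0$.

**(F2)** If $Y$ is log-concave with mean 0 and variance 1, then its density is at most 1, $\mathbb P(Y>0)\geqslant1/e$, and $\mathbb P(|Y|>u)\leqslant e^{1-u}$ for $u>0$ (Lovász and Vempala (2007, Section 5)).

**(F3)** If $g$ is integrable and log-concave on $\mathbb R^2$ and positive near $0$, then
$$K=\left\{x:2\int_0^\infty t\,g(tx)\,\mathrm dt\geqslant1\right\}$$
is a convex body with $0$ in its interior (Ball (1988); see Brazitikos et al. (2014, Section 2.5) for non-even $g$). By polar coordinates, the area of $K$ inside a cone with apex $0$ equals the integral of $g$ over that cone.

**(F4)** Let $\Psi$ be continuous on a compact interval containing $0$. Among log-concave laws on this interval with non-negative mean, the minimum of $\int\Psi$ is attained at a point mass, or at a law with mean zero and a log-affine density on a subinterval (Fradelizi and Guédon (2004, Theorem 2)).

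## B Proofs of the lemmas, the proposition and the corollary

*Proof of Lemma 1.* Let $(X_1,\dots,X_n)$ be a log-concave allocation, and put $m_i(x)=\mathbb E[X_i\mid X=x]$. Either $X_i$ is an affine function of $X$, or $(X,X_i)$ has a log-concave density. In both cases $m_i$ has a continuous version on the interior of the support of $X$; in the second case this follows from (F1) and dominated convergence. Hence $\sum_im_i(x_\beta)=x_\beta$, and it suffices to show $m_i(x_\beta)\leqslant\mathrm{VaR}_\beta(X_i)$.

In the affine case this holds because $\beta\leqslant1/2$. Otherwise, a constant multiple $g$ of the density of $((X-x_\beta)/h,\ X_i-m_i(x_\beta))$ is centered and has the stated marginal. The inequality $A(g)\leqslant B(g)$ says that $\mathbb P(X_i>m_i(x_\beta))\geqslant\beta$, as required. $\square$

*Proof of Proposition 1.* (i)⇒(ii). Let $a(\beta)=(\mathrm{VaR}_\beta(X_i))_{i=1}^n$, which is continuous and non-increasing in $\beta$. The set
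$$\Gamma=\{a(\beta):0<\beta\leqslant\varepsilon\}\cup\{a(\varepsilon)-t(1,\dots,1):t\geqslant0\}$$
is connected and totally ordered coordinatewise. The sum of the coordinates therefore maps $\Gamma$ bijectively onto an interval $I$ that is unbounded below.

By (i), $I$ contains $x_\beta$ for all $\beta\leqslant\varepsilon$, so $X\in I$ a.s. Let $\phi:I\to\Gamma$ be the inverse map. Its components are non-decreasing and sum to the identity, so they are 1-Lipschitz. Thus $Y_i=\phi_i(X)$ defines a comonotonic allocation. Finally, (i) and the total order give $\mathrm{VaR}_\beta(Y_i)=\phi_i(x_\beta)\leqslant a_i(\beta)$.

(ii)⇒(iii). Let $Y'$ and $X'$ be comonotonic copies of $Y_i$ and $X_i$. Then $Y'\vee X'$ has the same $\varepsilon$-tail as $X_i$. Hence $\rho_i(Y_i)=\rho_i(Y')\leqslant\rho_i(Y'\vee X')=\rho_i(X_i)$.

(iii)⇒(i). Take $\rho_i=\mathrm{VaR}_\beta$, which is comonotonic-additive.

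For the last statement, put $\alpha=\bigvee_i\alpha_i$. Then $\sum_i\mathrm{VaR}_{\alpha_i}(X_i)\geqslant\sum_i\mathrm{VaR}_\alpha(X_i)\geqslant\mathrm{VaR}_\alpha(X)$. Equality holds when an agent with level $\alpha$ takes all of $X$. $\square$

*Proof of Lemma 2.* *Step 1: log-affine laws.* Let $Z$ have mean zero, variance $\sigma^2$, and a log-affine density on a compact interval. We show that
$$J:=\sigma^{-2}\,\mathbb E\big[Z^2\log\big(G_Z(Z)/\sigma^2\big)\big]\geqslant\log3.\tag{11}$$
The quantity $J$ is invariant under scaling and reflection. For the uniform law on $[-1,1]$, we have $G_Z=1$ and $\sigma^2=1/3$, so equality holds. Otherwise we may write $Z=\xi-\mu$, where $\xi$ has density $p$ on $[-1,1]$ and, for some $b>0$,
$$p(y)=\frac{be^{-by}}{2\sinh b},\qquad\mu=\frac1b-\coth b,\qquad\sigma^2=\frac1{b^2}-\frac1{\sinh^2b}.$$
Put
$$w(y)=\frac{(y-\mu)^2p(y)}{\sigma^2},\qquad\Lambda(y)=\frac{G_Z(y-\mu)p(y)}{\sigma^2},\qquad a=w(-1)+w(1).$$
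Then $w$ is a probability density, $J=\int w\log(\Lambda/p)$, $\Lambda'=-bw$, and $\Lambda(\pm1)=w(\pm1)$. So under $w$, the variable $\Lambda$ is uniform on $[(a-b)/2,(a+b)/2]$.

Since $a>b$, we can define $x>0$ by $b\coth(bx)=a$. The two endpoints are then $be^{\mp bx}/(2\sinh bx)$, and
$$\int w\log\Lambda=\log\frac b{2\sinh bx}+ax-1.$$
Integrating $(yw(y))'$ over $[-1,1]$ gives $a=3-b\int yw$. Hence
$$\int w\log p=\log\frac b{2\sinh b}+a-3,$$
and therefore
$$2-J=a(1-x)+\log\frac{\sinh bx}{\sinh b}.\tag{12}$$

Direct calculation gives
$$a=b\coth b+\nu,\qquad\nu=\frac{2b^2(b\coth b-1)}{\sinh^2b-b^2}>0,$$
so $x<1$. Let $k=b/\sinh b\in(0,1)$. We claim that $\nu\leqslant2k$, that is,
$$b^2\cosh b-b\sinh b\leqslant\sinh^2b-b^2.$$
Both power series start at $b^4$. For $j\geqslant2$, the coefficients of $b^{2j}/(2j)!$ are $2j(2j-2)$ on the left and $2^{2j-1}$ on the right, which proves the claim.

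The function $u\mapsto\log(\sinh bu/\sinh b)+(1-u)b\coth b$ and its derivative vanish at $u=1$. On $(0,1]$, its second derivative is $-b^2/\sinh^2(bu)\leqslant-k^2/u^2$. So this function is at most $k^2(\log u+1-u)$. By (12), and then maximizing over $x$,
$$2-J\leqslant(2k+k^2)(1-x)+k^2\log x\leqslant2k-k^2\log(1+2/k).$$
The last expression is increasing in $k$, because the trapezoidal rule gives $k\log(1+2/k)\leqslant1+k/(k+2)$. At $k=1$ it equals $2-\log3$. This proves (11).

*Step 2: general laws.* The function $G=G_Y$ extends to a continuous positive function on the support $[y_-,y_+]$ of $Y$, since log-concavity implies that $\tau$ tends to zero at both endpoints. Define
$$\Psi(y)=\frac{y^4}{G(y)}+2y\int_0^y\frac{u^2}{G(u)}\,\mathrm du+y^2\log\frac{G(y)}3-2y^2+1.$$
Let $Z$ be log-concave on $[y_-,y_+]$ with mean zero and variance $\sigma^2>0$. By (1) and the inequality $G_Z/G+\log G\geqslant1+\log G_Z$,
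$$\begin{aligned}\mathbb E[\Psi(Z)]&=\mathbb E\left[Z^2\left(\frac{G_Z(Z)}{G(Z)}+\log\frac{G(Z)}3\right)\right]-2\sigma^2+1\\&\geqslant\mathbb E\left[Z^2\log\frac{G_Z(Z)}3\right]-\sigma^2+1,\end{aligned}$$
with equality for $Z=Y$. If $Z$ is log-affine, (11) gives $\mathbb E[\Psi(Z)]\geqslant\sigma^2\log\sigma^2-\sigma^2+1\geqslant0$.

Since $\Psi$ is continuous and $\Psi(0)=1$, there is $M$ such that $\Psi(y)+My\geqslant0$ on $[0,y_+]$. Applying (F4) to $\Psi(y)+My$ gives
$$0\leqslant\mathbb E[\Psi(Y)]=\mathbb E\big[Y^2\log(G(Y)/3)\big].\qquad\square$$

*Proof of Corollary 1.* Since $r_X$ is non-decreasing, Theorem 1(i) applies at all levels $\beta\leqslant\varepsilon$. Under the stated limit condition, $r_X(0+)<3/e^2$. We can then fix $c$ between these two numbers and take $\varepsilon$ small. Theorem 1(ii) gives the last assertion. $\square$

*Proof of Lemma 3.* By restricting to $|s|\leqslant N$ and letting $N\to\infty$, we may assume that $e^{zs}g$ is integrable. Let $K$ be its body from (F3). Since $g(0,\cdot)$ has mean zero, the origin bisects the chord of $K$ on the $y$-axis.

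Rescaling the axes multiplies all areas by a common factor, which does not affect the claim. So we may assume that $(0,\pm1)$ and $(-1,0)$ lie on the boundary of $K$. Let $a$, $b$ and $c$ be the areas corresponding to $A_z$, $B_z$ and $C_z$. By convexity, $b\geqslant1/2$. The claim is immediate unless $a>b$ and $c>4b$, which we now assume.

Let $\{y\geqslant-1+ks\}$ be a supporting half-plane of $K$ at $(0,-1)$. If $k>0$, then $a\leqslant1/(2k)$. As $a>1/2$, it follows that $k<1$.

Every point of $K$ with $y<0$ satisfies $s\geqslant y-1$. Otherwise the segment joining it to $(0,1)$ would cross the $s$-axis to the left of $(-1,0)$. The triangle $\{s\leqslant0,\ -1+ks\leqslant y\leqslant1+s\}$ has area $2/(1-k)$, and its part above the $s$-axis has area $1/2$. Hence $c-b\leqslant2/(1-k)-1/2$, and
$$0<c-4b\leqslant\frac{2k}{1-k}.$$
Thus $k>0$ and $a-b\leqslant(1-k)/(2k)$. Multiplying the two bounds gives $(a-b)(c-4b)\leqslant1\leqslant4b^2$, which rearranges to $1/b-1/a\leqslant4/c$. $\square$
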